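# A Universal Barrier with a Dimension-Free Rate for the Full-Step Newton Homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every convex body in $\Re^m$ has a self-concordant barrier on which the simplest path-following algorithm converges at a rate independent of $m$. The algorithm takes one full Newton step and then multiplies the penalty parameter by an absolute constant $\alpha<1$. Started at the center of the barrier, it minimizes any linear function to relative accuracy $\eta$ in $O(\log(m/\eta))$ steps, whereas the known universal barriers give $O(m^{1/2}\log(m/\eta))$. The barrier depends on neither the objective nor the accuracy, and its parameter is polynomial in $m$. This answers a question of Tseng (1988) when effort is measured in Newton steps. Evaluating the barrier involves auxiliary convex programs, and we claim no improvement in the number of arithmetic operations.

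KEY WORDS: convex program, homotopy, Newton's method, universal barrier, self-concordance

## 1. Introduction

We study the problem

$$\text{Minimize } \langle c,x\rangle \quad\text{subject to } x\in K, \tag{P}$$

where $c$ is a nonzero $m$-vector. Throughout we make the following assumption.

**Assumption A:** $K\subset\Re^m$ is compact and convex, and its interior $X$ is nonempty.

A linear program with a bounded feasible set has this form in the affine hull of that set. We write $|\cdot|$ for the Euclidean norm and $D^iF(x)[\cdot,\dots,\cdot]$ for the $i$th derivative of $F$. We also put

$$\sigma(\theta)=\max_{y\in K}\langle\theta,y\rangle,\qquad \operatorname{gap}(x)=\langle c,x\rangle-\min_{y\in K}\langle c,y\rangle .$$

For $\nu\ge1$, a *$\nu$-barrier* (a $\nu$-self-concordant barrier [2]) is a convex $C^3$ function $F$ on $X$ that tends to infinity at the boundary and satisfies

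$$|D^3F(x)[w,w,w]|\le 2\,(D^2F(x)[w,w])^{3/2},\tag{1.1a}$$

$$(DF(x)[w])^2\le\nu\,D^2F(x)[w,w].\tag{1.1b}$$

For $\varepsilon>0$, such an $F$ gives the penalized problem

$$\text{Minimize } h_\varepsilon(x)=\langle c,x\rangle+\varepsilon F(x). \tag{P$_\varepsilon$}$$

The solutions of these problems form the *central path*. The simplest way to follow it is

$$x^{r+1}=x^r-\nabla^2h_{\varepsilon^r}(x^r)^{-1}\nabla h_{\varepsilon^r}(x^r),\qquad \varepsilon^{r+1}=\alpha\varepsilon^r.\tag{1.2}$$

Tseng [1] showed that (1.2) solves a linear program in $m$ nonnegative variables when $F$ is the logarithmic barrier and $1-\alpha$ is of order $m^{-1/2}$. He ended by asking for a general class of convex homotopies $h_\varepsilon$ on a convex set in which one can pass quickly from an approximate minimizer of $h_\varepsilon$ to one of $h_{\alpha\varepsilon}$. We show that, on every convex body, a single Newton step can do this with $\alpha$ an absolute constant.

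**Theorem** *There are absolute constants $\alpha\in(0,1)$ and $C_0$ with the following property. Let $K$ satisfy Assumption A, and let $G_0$ be any $\vartheta$-barrier for it. Then $K$ has a $\nu$-barrier $F$, with $\nu\le(2\vartheta)^{C_0}$ and with the same minimizer $x^1$ as $G_0$, such that the following holds for every $c\ne0$. The iteration (1.2), started at $x^1$ with $\varepsilon^1=100\langle c,\nabla^2F(x^1)^{-1}c\rangle^{1/2}$, stays in $X$ and satisfies*

$$\operatorname{gap}(x^r)\le 200\,\nu\,\alpha^{r-1}\operatorname{gap}(x^1),\qquad r=1,2,\dots$$

*The same holds if each step is perturbed by a vector $\zeta^r$ with $(D^2F(x^r)[\zeta^r,\zeta^r])^{1/2}\le10^{-4}$.*

One can always take $\vartheta=m$ [6], so $O(\log(m/\eta))$ steps reduce the gap by any factor $\eta\le1/2$. For a bounded, strictly feasible linear program, $G_0$ may be the logarithmic barrier. Relative accuracy $2^{-L}$ is then reached from the analytic center in $O(L+\log m)$ steps.

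Like other results on universal barriers, the theorem counts Newton steps and says nothing about the cost of evaluating $F$. The constants $C_0$ and $1/(1-\alpha)$ are large, and we have not tried to reduce them.

The standard answer to Tseng's question is the theory of Nesterov and Nemirovskii [2]. It extends the bound of Renegar [5] and allows $1-\alpha$ of order $\nu^{-1/2}$. The universal [2], [6], entropic [7] and canonical [8] barriers have $\nu=O(m)$, and Lee and Sidford [9] nearly attain this for polytopes with an efficiently computable barrier. A simplex or a cube requires $\nu\ge m$ [2], so reducing $\nu$ cannot remove the factor $m^{1/2}$. Classical long-step methods [10] use a constant $\alpha$, but their guarantee is $O(m)$ Newton steps for each value of $\varepsilon$. The homotopy of Bubeck, Cohen, Lee and Li [11] for $\ell_p$ regression, and the recent linear programming algorithm of Jiang, Kyng and Zöcklein [12], also make constant reductions. Both recenter with an inner first-order method whose iteration count grows with the dimension. We know of no earlier barrier for general convex bodies with a guarantee of $o(m^{1/2})$ Newton steps for each halving of $\varepsilon$.

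Our approach lets $\nu$ grow and controls the shape of the path instead. Every central path of the new barrier is a slightly rounded polygon. Along an edge, Newton's method behaves as it does in one dimension. Near a vertex, the path slows down so much that the turn is negligible in the local norm. The idea that curvature governs step length is due to Sonnevend, Stoer and Zhao [13], and control of the Hessian along long steps is central to Nesterov and Todd [14].

In §2 we define a class of barriers and analyze one Newton step for it. The algorithm and its convergence occupy §3 and §4. We construct the barrier in §5 and show in §6 that it belongs to the class. Limitations and open questions are discussed in §7.

## 2. Technical Preliminaries

Let $F$ be a $\nu$-barrier and let $f$ be its convex conjugate. Put

$$\|w\|_x=(D^2F(x)[w,w])^{1/2},\qquad \|v\|_\theta=(D^2f(\theta)[v,v])^{1/2}.$$

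We use the following standard facts ([2, Chapter 2], [3, §§4.1–4.2]).

**(F1)** The function $f$ is $C^3$ on $\Re^m$ and satisfies (1.1a), and $\nabla f$ is the inverse of $\nabla F$. If $\theta=\nabla F(x)$, then $\nabla^2f(\theta)=\nabla^2F(x)^{-1}$, so the two norms above are dual, and $\|\theta\|_\theta^2\le\nu$.

Conversely, let $f$ be a $C^3$ function on $\Re^m$ with positive definite Hessian. Suppose that it satisfies (1.1a), that $\|\theta\|_\theta^2\le\nu$, and that $\langle\theta,\nabla f(t\theta)\rangle\to\sigma(\theta)$ as $t\to\infty$. Then $f$ is the conjugate of a $\nu$-barrier. (The last condition identifies the domain, by [4, Theorem 13.3].)

**(F2)** If $s=\|y-x\|_x<1$, then $y\in X$ and $(1-s)\|\cdot\|_x\le\|\cdot\|_y\le(1-s)^{-1}\|\cdot\|_x$. Moreover, $\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)$ has dual norm at $x$ at most $s^2/(1-s)$. The same estimates hold for $f$.

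**(F3)** For $x\in X$ and $y\in K$ we have $\langle\nabla F(x),y-x\rangle\le\nu$. If this inner product is nonnegative, then $\|y-x\|_x\le3\nu$.

For $\kappa\ge1$, we call $F$ *$\kappa$-straight* if, for all $\theta$ and $v$,

$$|D^3f(\theta)[\theta,v,v]|\le\kappa\|v\|_\theta^2,\tag{2.1a}$$

$$|D^3f(\theta)[\theta,\theta,v]|\le\kappa^2\|v\|_\theta\quad\text{whenever } D^2f(\theta)[\theta,v]=0.\tag{2.1b}$$

Central paths are the images of rays under $\nabla f$. Thus (2.1a) limits the change of the Hessian along a path, and (2.1b) limits its sideways acceleration. By the polarized form of (1.1a), every $\nu$-barrier is $2\nu^{1/2}$-straight.

For a $\kappa$-straight barrier and $x\in X$, we measure proximity to the solution of (P$_\varepsilon$) by

$$\rho_\varepsilon(x)=\min_{a\in\Re}\big\{\kappa|a-1|+\|c/\varepsilon+a\theta\|_\theta\big\},\qquad\theta=\nabla F(x).\tag{2.2}$$

The choice $a=1$ gives the Newton decrement. Other choices let $x$ lag behind along the path.

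Suppose that $\rho_\varepsilon(x)\le\rho\le1/100$. We can then write

$$-c/\varepsilon=(1+\delta)\theta+v,\qquad\kappa|\delta|+\|v\|_\theta\le\rho .$$

Put $z(t)=\nabla f(t\theta)$ and $H_t=\nabla^2f(t\theta)$. A Newton step for $h_\varepsilon$, perturbed by a vector $\zeta$ with $\|\zeta\|_x\le\rho^2$, leads to

$$x^+=x+\delta H_1\theta+H_1v+\zeta.\tag{2.3}$$

We only consider $t$ with $|t-1|\le2|\delta|$. For such $t$ we have $t\ge0.98$ and $\kappa|\log t|\le2.05\rho$. Integrating (2.1a) shows that the eigenvalues of $H_t^{-1}H_1$ and of its inverse lie in $[1-3\rho,1+3\rho]$. In particular, the norms at $z(t)$ and at $x$ differ by a factor of at most $1.02$.

Split $z''(t)=D^3f(t\theta)[\theta,\theta,\cdot]$ into its component along $z'(t)=H_t\theta$ and the component orthogonal to it in the norm at $z(t)$. By (2.1a) and (2.1b),

$$z''(t)=\beta(t)z'(t)+e(t),\qquad|\beta(t)|\le\kappa/t,\qquad\|e(t)\|_{z(t)}\le\kappa^2/t^2 .$$

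[If $\theta=0$, take $\beta=0$ and $e=0$.] Let $E(t)=\exp\int_1^t\beta$. For $s$ between $1$ and $t$ we have $|E(t)/E(s)-1|\le3\rho$. Variation of constants gives

$$z'(t)=E(t)H_1\theta+\int_1^t\frac{E(t)}{E(s)}\,e(s)\,ds,$$

and the integrand has norm at most $1.1\kappa^2$ at $x$.

Choose $b$ with $\int_1^bE=\delta$. Then $|b-1|\le1.04|\delta|$, and one more integration gives

$$|b-1-\delta|\le3\rho|b-1|,\qquad\|z(b)-x-\delta H_1\theta\|_x\le0.55\kappa^2(b-1)^2\le0.6\rho^2.\tag{2.4}$$

So the term $\delta H_1\theta$ in (2.3), however long it is, lands close to the path.

By (2.3) and (2.4), $x^+=z(b)+H_1v+w$ with $\|w\|_x\le1.6\rho^2$. Hence $\|x^+-z(b)\|_{z(b)}\le1.04\rho$. By (F2), $x^+\in X$, and $\theta^+=\nabla F(x^+)$ differs from $b\theta+H_b^{-1}(H_1v+w)$ by at most $1.1\rho^2$ in the norm $\|\cdot\|_{b\theta}$. In the same norm, $H_b^{-1}H_1v-v$ is at most $3.06\rho^2$ and $H_b^{-1}w$ is at most $1.64\rho^2$. Therefore

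$$\theta^+=b\theta+v+v',\qquad\|v'\|_{b\theta}\le6\rho^2 .$$

Take $a=(1+\delta)/b$. Then $\kappa|a-1|\le3.2\rho^2$ by (2.4), and

$$c/\varepsilon+a\theta^+=(a-1)v+av'.$$

This vector has norm at most $6.1\rho^2$ at $b\theta$, and hence at most $6.2\rho^2$ at $\theta^+$, by (F2). Substitution in (2.2) yields the following.

**Lemma 1** *Let $F$ be $\kappa$-straight, let $\rho_\varepsilon(x)\le\rho\le1/100$, and let $\|\zeta\|_x\le\rho^2$. Then the point $x^+$ of (2.3) lies in $X$, and $\rho_\varepsilon(x^+)\le10\rho^2$.*

## 3. The Homotopy Algorithm

Let $F$ be a $\kappa$-straight $\nu$-barrier, let $\alpha=1-1/(200\kappa)$, and fix a tolerance $\gamma>0$. The algorithm is that of [1], with $F$ in place of the logarithmic barrier.

**Step 0:** Let $x^1$ be the minimizer of $F$, and let $\varepsilon^1=100\langle c,\nabla^2F(x^1)^{-1}c\rangle^{1/2}$.

**Step $r$:** If $2\nu\varepsilon^r\le\gamma$, stop. Otherwise solve

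$$\varepsilon^r\nabla^2F(x^r)\,z=-c-\varepsilon^r\nabla F(x^r),$$

and set $x^{r+1}=x^r+z+\zeta^r$ and $\varepsilon^{r+1}=\alpha\varepsilon^r$.

[Here $\zeta^r$ is an arbitrary error with $\|\zeta^r\|_{x^r}\le10^{-4}$. There is no line search, damping or corrector step.]

## 4. Convergence Analysis

Since $\nabla F(x^1)=0$, we have $\rho_{\varepsilon^1}(x^1)=1/100$. Replacing $a$ by $a/\alpha$ in (2.2) shows that

$$\rho_{\alpha\varepsilon}(x)\le\big(\rho_\varepsilon(x)+\kappa(1-\alpha)\big)/\alpha .$$

If $\rho_{\varepsilon^r}(x^r)\le1/100$, then Lemma 1 gives $x^{r+1}\in X$ and

$$\rho_{\varepsilon^{r+1}}(x^{r+1})\le(0.001+0.005)/\alpha\le1/100 .$$

The bound $1/100$ therefore holds at every step.

Now let $\rho_\varepsilon(x)\le1/100$, and let $a$ attain the minimum in (2.2). Put $\theta'=-c/(a\varepsilon)$ and $x'=\nabla f(\theta')$. Then $\|\theta'-\theta\|_\theta\le1/99$, and (F2) gives first $\|\theta'-\theta\|_{\theta'}\le1/98$ and then $\|x-x'\|_{x'}\le1/97$. By (F1) and (F3),

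$$\operatorname{gap}(x)=a\varepsilon\big(\sigma(\theta')-\langle\theta',x\rangle\big)\le a\varepsilon\,(\nu+\nu^{1/2}/97)\le2\nu\varepsilon .$$

Finally, $K$ contains the unit ball of $\|\cdot\|_{x^1}$ about $x^1$, so $\varepsilon^1\le100\operatorname{gap}(x^1)$. We summarize.

**Lemma 2** *For a $\kappa$-straight $\nu$-barrier and $\alpha=1-1/(200\kappa)$, the iterates lie in $X$ and satisfy*

$$\operatorname{gap}(x^r)\le2\nu\varepsilon^r\le200\,\nu\,\alpha^{r-1}\operatorname{gap}(x^1).$$

Taking $\kappa=2\nu^{1/2}$ recovers the bounds of [1] and [2] up to constants. To prove the theorem, we need a barrier for which $\kappa$ is an absolute constant.

## 5. Barrier Construction

Everything above is affinely invariant. We may therefore assume that $G_0$ is minimized at $0$, and also that $G_0(0)=0$.

### 5.1. A barrier with a steady growth rate

Let $g_0$ be the conjugate of the $4\vartheta$-barrier $4G_0$. It is nonnegative, vanishes at $0$, and satisfies (1.1a) with constant $1$ in place of $2$. Put $M=400\vartheta$ and

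$$g=\chi\circ g_0,\qquad\chi(y)=y-M\log\big(1+y/(2M)\big).$$

For $y\ge0$ we have

$$\tfrac12\le\chi'<1,\qquad\chi''=\frac{M}{(y+2M)^2}\le\frac1{4M},\qquad|\chi'''|=2M^{-1/2}(\chi'')^{3/2}.$$

Write $A^2=D^2g_0[v,v]$ and $B=|Dg_0[v]|$. Then $D^2g[v,v]=\chi'A^2+\chi''B^2$, and

$$|D^3g[v,v,v]|\le\chi'A^3+3\chi''BA^2+|\chi'''|B^3\le(2^{1/2}+5M^{-1/2})(D^2g[v,v])^{3/2}.$$

Thus $g$ satisfies (1.1a). Since $\chi'\to1$ at infinity, we also have $\langle\theta,\nabla g(t\theta)\rangle\to\sigma(\theta)$.

Let $R(\theta)=D^2g(\theta)[\theta,\theta]$ and $P=\langle\theta,\nabla g_0(\theta)\rangle$. Then

$$R(\theta)=\chi'\,D^2g_0(\theta)[\theta,\theta]+\frac{MP^2}{(g_0(\theta)+2M)^2}.$$

Convexity of $g_0$ at $\theta/21$, together with (F3), gives $g_0(\theta)\ge\frac{20}{21}(\sigma(\theta)-84\vartheta)$. Hence

$$g_0(\theta)\le P\le\sigma(\theta)\le1.05\,g_0(\theta)+84\vartheta .$$

It follows that $R\le4\vartheta+(1.05)^2M\le450\vartheta$. If $\sigma(\theta)\ge45M$, then $g_0(\theta)\ge38M$, and so $R(\theta)\ge(0.95)^2M\ge360\vartheta$. By (F1), we obtain the following.

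**Lemma 3** *Let $\mu=450\vartheta$. Then $g$ is the conjugate of a $\mu$-barrier $G$ that is minimized at $0$ with $G(0)=0$. Moreover, $0.8\mu\le R(\theta)\le\mu$ whenever $\sigma(\theta)\ge40\mu$.*

### 5.2. A chain of inner bodies

In this subsection, local norms refer to $G$ and $g$. Choose coordinates in which $\nabla^2g(0)=I$. By (F2) and (F3),

$$|\theta|\le\sigma(\theta)\le3\mu|\theta|.$$

Fix $Q\ge\mu^{20}$. From now on, $C$ denotes an absolute constant that may change from line to line.

Let $\Phi(\theta)=\langle\theta,\nabla g(\theta)\rangle-g(\theta)$, so that $t\frac{d}{dt}\Phi(t\theta)=R(t\theta)$. For $\theta\ne0$ and $k\ge1$, define $\tau_k=\tau_k(\theta)>0$ by

$$\Phi(\tau_k\theta)=k\mu\log Q,$$

and put

$$\xi_k=\tau_k\theta,\qquad T_k=1/\tau_k,\qquad n_k(v)=\tau_k\|v\|_{\xi_k},$$

$$\sigma_k(\theta)=\min_{\tau>0}\frac{g(\tau\theta)+k\mu\log Q}{\tau}=\langle\theta,\nabla g(\xi_k)\rangle .$$

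The function $\sigma_k$ is the support function of a level set of $G$, and $\nabla\sigma_k(\theta)=\nabla g(\xi_k)$. Since $\Phi$ is $C^2$, so is $\tau_k$, and hence $\sigma_k$ is $C^3$ away from $0$. By (F3),

$$0\le\sigma-\sigma_k\le\mu T_k.\tag{5.1}$$

We begin the chain with a ball, putting

$$\sigma_{-1}=0,\qquad\sigma_0=T_0=|\theta|/2,\qquad n_0(v)=|v|/|\theta| .$$

For all $k\ge0$, define

$$[v]_k=\min_a n_k(v-a\theta),\qquad d_k=\sigma_k-\sigma_{k-1},\qquad\ell_k(v)=Dd_k[v]/d_k .$$

Finally, let $y_0=2Qd_0=Q|\theta|$, and let $y_k=d_k$ for $k\ge1$. The functions $\sigma_k$, $d_k$ and $y_k$ are positively homogeneous of degree one in $\theta$.

*Sizes.* For $|\theta|\le1/2$, (F2) gives $R(\theta)\le4|\theta|^2$, so $\Phi(\theta)\le1/2$. For larger $\theta$ it follows that $\Phi(\theta)\le1/2+\mu\log(2|\theta|)$. Hence $|\xi_1|\ge Q/4\ge40\mu$. Integrating the bounds of Lemma 3 along the ray now gives

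$$Q/4\le|\xi_1|\le\sigma(\xi_1)\le40\mu Q^{1.25},\qquad Q\le\tau_{k+1}/\tau_k\le Q^{1.25}.\tag{5.2}$$

Since $\sigma(\theta)=T_1\sigma(\xi_1)$, (5.1) shows that $0.475\,\sigma(\theta)\le d_1\le\sigma(\theta)$. For $k\ge1$,

$$d_{k+1}=\int_{\tau_k}^{\tau_{k+1}}R(t\theta)\,t^{-2}\,dt\in[\mu T_k/2,\ \mu T_k].$$

Consequently, every ratio $y_k/y_{k+1}$, $k\ge0$, lies between $Q/(9\mu)$ and $80Q^{1.25}$.

*Consecutive norms.* We first note that, for $x,x'\in X$ and $A>0$,

$$\|x'-x\|_x\le A\quad\Longrightarrow\quad\|\cdot\|_x\le3\mu(1+A)\|\cdot\|_{x'}.\tag{5.3}$$

Indeed, $K$ contains $x-(x'-x)/A$, and it contains $x'\pm w$ whenever $\|w\|_{x'}\le1$. By convexity it contains $x\pm w/(1+A)$, and the second part of (F3) applies to one of these two points.

Let $(\xi,\xi')$ be $(0,\xi_1)$ or $(\xi_k,\xi_{k+1})$, and put $x=\nabla g(\xi)$ and $x'=\nabla g(\xi')$. Since $\langle\xi,x'-x\rangle\ge0$, (F3) gives

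$$\|x'-x\|_x\le3\mu.\tag{5.4}$$

By (F3) and (5.2), we also have $\langle\xi',x'-x\rangle\le Q^{1.4}$. Choose $w$ with $\|w\|_{x'}=1$ and $\langle\xi',w\rangle=R(\xi')^{1/2}\ge1$, and let $\beta=1/(1+Q^{1.4})$. The point $y=\beta x+(1-\beta)(x'+w)$ lies in $K$ and satisfies $\langle\xi',y-x'\rangle\ge0$. So (F3) gives

$$\|x-x'\|_{x'}\le(3\mu+1)/\beta\le Q^2 .$$

By (5.3), the norms at $x$ and $x'$ agree up to a factor $Q^C$, and so do their duals. By (5.2), the same is true of $n_k$ and $n_{k+1}$ for all $k\ge0$.

*Derivatives.* For $k\ge1$, (5.4) gives $|Dd_{k+1}[v]|\le3\mu T_kn_k(v)$. Also $|Dd_0[v]|\le|v|/2$ and $|Dd_1[v]|\le4\mu|v|$. Hence $|\ell_k(v)|\le Q^Cn_k(v)$ for all $k\ge0$.

Let $k\ge1$ and $H=D^2g(\xi_k)$. Differentiating the equation that defines $\tau_k$ gives $D\tau_k[v]=-\tau_kH[\theta,v]/H[\theta,\theta]$. Therefore

$$D^2\sigma_k[v,v]=\tau_k\Big(H[v,v]-\frac{H[\theta,v]^2}{H[\theta,\theta]}\Big)=T_k[v]_k^2.\tag{5.5}$$

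Write $v=a\theta+u$ with $H[\theta,u]=0$. Then $n_k(u)=[v]_k\le n_k(v)$. Also $|a|\le n_k(v)$, because $n_k(\theta)=R(\xi_k)^{1/2}\ge1$.

Differentiate the middle expression in (5.5), with $u$ in place of $v$, in the direction $u$. Both $\tau_k$ and the subtracted square have derivative zero, so

$$|D^3\sigma_k[u,u,u]|=\tau_k^2\,|D^3g(\xi_k)[u,u,u]|\le2T_k[v]_k^3 .$$

Homogeneity gives $D^2\sigma_k[\theta,\cdot]=0$ and $D^3\sigma_k[\theta,\cdot,\cdot]=-D^2\sigma_k$. Thus

$$D^3\sigma_k[v,v,v]=D^3\sigma_k[u,u,u]-3aD^2\sigma_k[v,v].$$

For $k=0$, direct calculation gives $D^2\sigma_0[v,v]=T_0[v]_0^2$ and $D^3\sigma_0[u,u,u]=0$ for $u\perp\theta$, so the same reasoning applies. We collect these estimates.

**Lemma 4** *The following hold for every $\theta\ne0$ and $k\ge0$.*

*(a) We have $0<d_k\le y_k$, $\sum_kd_k=\sigma$, and $Q^{0.9}\le y_k/y_{k+1}\le Q^{1.4}$. The numbers $d_k$, $y_k$ and $T_k$ agree up to a factor $Q^C$.*

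*(b) The norms $n_k$ and $n_{k+1}$ agree up to a factor $Q^C$. Also $n_k(\theta)\le Q$, $\ell_k(\theta)=1$, and $|\ell_k(v)|\le Q^Cn_k(v)$.*

*(c) We have $D^2\sigma_k[v,v]=T_k[v]_k^2$ and $|D^3\sigma_k[v,v,v]|\le5\,n_k(v)\,D^2\sigma_k[v,v]$.*

### 5.3. The new barrier

Fix an integer $p$ that is large compared with the constants $C$ of §5.2 and §6. None of those constants depends on $p$, so $p$ is an absolute constant. Then take $Q=\max\{\mu^{20},Q_0\}$, where $Q_0$ is sufficiently large in terms of $p$. A factor that depends only on $p$ can then be absorbed into $Q^C$.

Define

$$U_0(y)=y+y^2+\dots+y^p,\qquad U_k(y)=y^p\ \ (k\ge1),\qquad S_k=\frac{U_k}{1+U_k}.$$

Put $\varphi(0)=0$ and, for $\theta\ne0$,

$$\varphi(\theta)=\frac1{2Q}\int_0^{y_0(\theta)}S_0(y)\,dy+\sum_{k\ge1}\int_0^{y_k(\theta)}S_k(y)\,dy.\tag{5.6}$$

Our barrier $F$ is the conjugate of

$$f(\theta)=N\varphi(\theta/N),\qquad N=Q^{0.8p}.\tag{5.7}$$

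To see why this should work, note that

$$\nabla\varphi(t\theta)=\sum_{k\ge0}S_k(ty_k)\,\nabla d_k(\theta).\tag{5.8}$$

As $t$ grows, the coefficients switch from $0$ to $1$ one after another. The path therefore runs close to the polygon with vertices $0,\nabla\sigma_0(\theta),\nabla\sigma_1(\theta),\dots$

## 6. Barrier Analysis

Each $U_k$ is a polynomial of degree $p$ with nonnegative coefficients and no constant term. Hence $U_k\le yU_k'\le pU_k$ and $0\le yU_k''\le(p-1)U_k'$, which gives

$$S_k(1-S_k)\le yS_k'\le pS_k(1-S_k),\qquad|yS_k''|\le2pS_k'.\tag{6.1}$$

### 6.1. Smoothness and condition (2.1a)

Let $k\ge1$ and $0\le i\le3$. By Lemma 4 and (6.1), the $i$th derivative of the $k$th term of (5.6) in the direction $v$ is at most

$$Q^{Ck}\,y_k^{p+1}\,(|v|/|\theta|)^i\le Q^{(C-0.9p)k}\,y_0^{p+1}\,(|v|/|\theta|)^i\tag{6.2}$$

in absolute value. These terms are therefore $C^3$ on all of $\Re^m$, and their series converges locally uniformly with three derivatives.

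The remaining term is $\Psi(Q\theta)/(2Q)$, where $\Psi(\theta)=\int_0^{|\theta|}S_0$. It is also $C^3$, because $S_0$ is analytic near $0$ and $S_0(y)=y+O(y^{p+1})$.

Thus $\varphi$ is $C^3$ and $\nabla\varphi(0)=0$. By (5.8) and monotone convergence, $\langle\theta,\nabla\varphi(t\theta)\rangle\to\sigma(\theta)$.

For $\theta\ne0$, put

$$r_k=d_ky_kS_k'(y_k),\qquad q_k=d_ky_k^2S_k''(y_k),$$

$$a_k=S_k(y_k)-S_{k+1}(y_{k+1})=\frac{U_k(y_k)-U_{k+1}(y_{k+1})}{(1+U_k(y_k))(1+U_{k+1}(y_{k+1}))}.\tag{6.3}$$

Then $r_k>0$, $a_k>0$ and $|q_k|\le2pr_k$. In §§6.1–6.3 we write $\|v\|^2=D^2\varphi(\theta)[v,v]$. The chain rule and summation by parts give

$$\|v\|^2=\sum_k\Big(r_k\ell_k(v)^2+a_kD^2\sigma_k[v,v]\Big),\tag{6.4}$$

$$D^3\varphi[v,v,v]=\sum_k\Big(q_k\ell_k(v)^3+3y_kS_k'(y_k)\,\ell_k(v)\,D^2d_k[v,v]+a_kD^3\sigma_k[v,v,v]\Big).\tag{6.5}$$

Every term in (6.4) is nonnegative. Replace $\theta$ by $t\theta$, keep $v$ fixed, and consider the logarithmic derivatives of these terms with respect to $\log t$.

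The term $r_k\ell_k(v)^2$ is a constant times $S_k'(ty_k)$, so by (6.1) its logarithmic derivative is at most $2p$ in absolute value. The numerator in (6.3) and both factors of its denominator are polynomials in $t$ of degree $p$ with nonnegative coefficients. So the logarithmic derivative of $a_k$ lies in $[-2p,p]$, while that of $D^2\sigma_k[v,v]$ is $-1$. It follows that

$$|D^3\varphi[\theta,v,v]|\le(2p+1)\|v\|^2.\tag{6.6}$$

### 6.2. The sideways acceleration

Differentiating (5.8) in $t$ gives

$$D^2\varphi[\theta,v]=\sum_kr_k\ell_k(v),\qquad D^3\varphi[\theta,\theta,v]=\sum_kq_k\ell_k(v).$$

In particular, $\|\theta\|^2=\sum_kr_k$.

Fix any index $j$ and put $e_k=\ell_k(v)-\ell_j(v)$. The functional $\ell_k-\ell_j$ vanishes at $\theta$, so Lemma 4(b) gives $|e_k|\le Q^{C|k-j|}[v]_j$.

Suppose that $D^2\varphi[\theta,v]=0$. Then $\ell_j(v)\sum_kr_k=-\sum_kr_ke_k$, and therefore

$$|D^3\varphi[\theta,\theta,v]|\le2p\Big(|\ell_j(v)|\sum_kr_k+\sum_kr_k|e_k|\Big)\le4p\,[v]_j\sum_{k\ne j}Q^{C|k-j|}r_k.\tag{6.7}$$

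The point of (6.7) is that $r_j$ is absent from the right side. We will choose $j$ to be the edge along which the path is currently moving.

### 6.3. Three estimates

We show that $\|\cdot\|$ is a norm and that

$$\|\theta\|^2\le p+1,\tag{6.8a}$$

$$|D^3\varphi[v,v,v]|\le Q^{C+0.35p}\|v\|^3,\tag{6.8b}$$

$$|D^3\varphi[\theta,\theta,v]|\le Q^{C-0.45p}\|v\|\quad\text{whenever }D^2\varphi[\theta,v]=0.\tag{6.8c}$$

We will use the bound $r_k\le py_kS_k(1-S_k)\le p$, which holds for every $k$.

**Case 1: $y_0\ge1$.** Let $i$ be the index with $y_i\ge1>y_{i+1}$, and let $j\in\{i,i+1\}$ minimize $|\log y_j|$. Lemma 4(a) gives

$$|\log y_j|\le0.7\log Q,\qquad|\log y_k|\ge\tfrac12|\log(y_k/y_j)|\ge0.45\,|k-j|\log Q .$$

In the present case, for every $k$, the value $S_k=S_k(y_k)$ satisfies

$$(4p)^{-1}e^{-p|\log y_k|}\le S_k(1-S_k)\le\min\{S_k,1-S_k\}\le e^{-p|\log y_k|}.$$

Combining these bounds with (6.1) and Lemma 4(a), we get

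$$r_j\ge Q^{-C-0.7p},\qquad r_k+y_kS_k'(y_k)\le Q^{(C-0.45p)|k-j|}\quad(k\ne j).\tag{6.9}$$

Since $a_k\le\min\{S_k,1-S_{k+1}\}$, we also get

$$a_k\le Q^{-0.45p(|k-j|-1)}.\tag{6.10}$$

By (6.9), $\sum_{k\ne j}r_k\le1$, which proves (6.8a).

Next, (6.3) gives $a_i\ge\frac12S_i(1-S_{i+1})\ge\frac18$, and Lemma 4(a) gives $T_i\ge Q^{-C}$. By (6.4) and Lemma 4(b),(c),

$$[v]_j\le Q^C\|v\|.\tag{6.11}$$

Substituting (6.9) and (6.11) in (6.7) proves (6.8c).

Write $v=a\theta+u$ with $n_j(u)=[v]_j$. Then $a=\ell_j(v)-\ell_j(u)$, and $|\ell_j(v)|\le r_j^{-1/2}\|v\|$ by (6.4). Hence (6.9), (6.11) and Lemma 4(b) give

$$n_j(v)\le Q^{C+0.35p}\|v\|.\tag{6.12}$$

In particular, $\|\cdot\|$ is a norm.

Consider first a summand of (6.5) with $|k-j|\le3$. By (6.4) and Lemma 4(c), its three parts are bounded in absolute value by

$$2p\,|\ell_k(v)|\,\|v\|^2,\qquad3p\,|\ell_k(v)|\,Q^C[v]_j^2,\qquad5\,n_k(v)\|v\|^2 .$$

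By (6.11) and (6.12), each of these is at most $Q^{C+0.35p}\|v\|^3$.

Now consider a summand with $l=|k-j|\ge4$. By (6.9), (6.10), (6.12) and Lemma 4, it is bounded by

$$Q^{Cl-0.45p(l-1)}\,n_j(v)^3\le Q^{Cl-0.45p(l-1)+1.05p}\|v\|^3 .$$

At $l=4$ the last exponent is $4C-0.3p$, and it decreases by $0.45p-C$ with each further increase of $l$. These summands therefore total at most $\|v\|^3$. This proves (6.8b).

**Case 2: $y_0<1$, including $\theta=0$.** Away from the origin, the Hessian of $\Psi$ has eigenvalues $S_0'(|\theta|)$ and $S_0(|\theta|)/|\theta|$. At the origin it is $I$. Hence, on the closed unit ball,

$$D^2\Psi[v,v]\ge c_p|v|^2,\qquad|D^3\Psi[v,v,v]|\le C_p|v|^3 .$$

The positive constants $c_p$ and $C_p$ depend only on $p$, since we may restrict $\Psi$ to the span of $\theta$ and $v$.

By (6.2), the terms of (5.6) with $k\ge1$ together contribute at most $|v|^2$ to the second derivative and at most $|v|^3$ to the third. For $Q_0$ large enough, it follows that

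$$\|v\|\ge|v|,\qquad|D^3\varphi[v,v,v]|\le Q^3|v|^3 .$$

So $\|\cdot\|$ is a norm and (6.8b) holds.

At $\theta=0$, the inequalities (6.6), (6.8a) and (6.8c) are trivial. For $\theta\ne0$ and $k\ge1$, we have

$$r_k\le py_k^{p+1}\le pQ^{-0.9pk}y_0,$$

which gives (6.8a). Since $y_0[v]_0\le Q|v|$, (6.7) with $j=0$ gives (6.8c).

### 6.4. Scaling

We now pass from $\varphi$ to the function $f$ of (5.7). This scaling leaves (6.6) and the limit $\sigma(\theta)$ unchanged. It multiplies the constants in (6.8a), (6.8b) and (6.8c) by $N$, $N^{-1/2}$ and $N^{1/2}$, respectively.

Since $N^{1/2}=Q^{0.4p}$, the last two constants both become $Q^{C-0.05p}$, which is at most $1$ by the choice of $p$. Thus $f$ satisfies (1.1a), and it satisfies (2.1a) and (2.1b) with $\kappa=2p+1$. An application of (F1) completes the analysis.

**Lemma 5** *The conjugate $F$ of $f$ is a $(2p+1)$-straight $\nu$-barrier with $\nu=(p+1)Q^{0.8p}$, and it is minimized at $0$.*

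Since $p$ and $Q_0$ are absolute constants and $\mu=450\vartheta$, we have $\nu\le(2\vartheta)^{C_0}$ for an absolute constant $C_0$. The theorem now follows from Lemmas 2 and 5, with $\alpha=1-1/(200(2p+1))$. ∎

## 7. Conclusion and Extensions

We have shown that no convex body forces the factor $m^{1/2}$ on the full-step barrier method. The rate is controlled by $\kappa$, which can always be made an absolute constant, and the barrier parameter enters the step count only through its logarithm. A continuous convex objective can be handled by applying the theorem to its truncated epigraph, although the barrier then depends on the objective. The term $\log(1/\eta)$ remains, so there is no conflict with the obstruction to strong polynomiality in [15].

A change of barrier is needed for such a result. Let $m\ge4$, and minimize $s$ over

$$K=\{(s,y)\mid 0\le s\le1,\ |y_i|\le1+s,\ i=1,\dots,m-1\}.$$

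On the axis $y=0$, the logarithmic barrier is $-\log s-\log(1-s)-2(m-1)\log(1+s)$. At the central point $s=m^{-1/2}$, its derivative is at most $-m$ and its second derivative is at most $4m$. After $\varepsilon$ is multiplied by $\alpha$, the Newton step from this point therefore leaves $K$ if $1/\alpha-1>4m^{-1/2}$.

The entropic barrier fails on the same body. At $\varepsilon=1/(m-1)$, its central point is the mean of a distribution under which $s$ has density proportional to $((1+s)e^{-s})^{m-1}$ on $[0,1]$. The Newton step leads to the first coordinate $\mathrm{E}\,s-(1/\alpha-1)(m-1)\operatorname{Var}s$. As $m\to\infty$, the first two moments of $m^{1/2}s$ converge to those of a half-normal variable. This coordinate is therefore negative once $1-\alpha$ exceeds a constant times $m^{-1/2}$.

On the other hand, no barrier permits $\alpha<1/2$ from all central points (compare Wright [16]). Let $\Gamma(t)$ be the gap at the central point with $\varepsilon=1/t$. Feasibility of the next full step requires $\Gamma+(1/\alpha-1)t\Gamma'>0$. If this holds for all $t\ge1$, then $\Gamma(t)\ge\Gamma(1)\,t^{-\alpha/(1-\alpha)}$. Since $\Gamma(t)\le\nu/t$ by (F3), we must have $\alpha\ge1/2$. In this sense only the value of the constant $\alpha$ can be improved.

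Several questions remain. Can $\kappa$ be bounded while $\nu$ is nearly linear in $m$? How close to $1/2$ can a universal $\alpha$ be? For which classes of polytopes is there a barrier with small $\kappa$ that is as cheap to evaluate as the logarithmic one?
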